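# Last-iterate rates for an inertial projected forward-backward-forward algorithm and application to cyclic projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial projected forward-backward-forward algorithm of Cholamjiak, Cholamjiak and Kankam for minimizing a convex sum $f+g$ over a closed convex subset $\Omega$ of a Hilbert space. As in their work, $\nabla f$ is Lipschitz continuous and $\Omega$ contains an unconstrained minimizer. They proved weak convergence for summable inertia, without a rate. For the same step sizes, and for all inertial parameters whose upper limit is below an explicit bound, we prove that the objective error and the squared infeasibility of the last proximal iterate decay polynomially. The rate is $o(1/n)$ if, in addition, $\nabla^2f$ is Lipschitz on bounded sets, the inertia has bounded variation, and consecutive step sizes differ by $O(n^{-3/2})$. This is best possible for the algorithm. If either the Hessian condition or the condition on consecutive steps is removed, no positive exponent is valid for all admissible parameters. The same method shows that every finite composition $T$ of proximal maps with a fixed point satisfies $\|T^{n+1}x-T^nx\|=o(1/n)$.

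**Keywords:** Projection method, inertial technique, last-iterate rate, constrained minimization problem, cyclic projections.

**2020 MSC:** 65K05, 90C25, 47H09.

## 1. Introduction and preliminaries

Models in learning and signal recovery often combine a smooth loss, a nonsmooth penalty and a constraint. They lead to the problem
$$\min_{x\in\Omega}F(x),\qquad F=f+g. \tag{1.1}$$
Here $\Omega$ is a closed convex subset of a real Hilbert space $H$, $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We write $P_\Omega$ for the projection onto $\Omega$ and $N_\Omega$ for its normal cone. Recall from [4, Theorem 18.15] that
$$\frac1{2L}\|\nabla f(u)-\nabla f(y)\|^2\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\frac L2\|u-y\|^2. \tag{1.2}$$
In particular, $\nabla f$ is $1/L$-cocoercive, and $\|\nabla f\|^2\le2Lf$ when $f\ge0$.

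For $\Omega=H$, the basic method is the forward-backward iteration $x^{n+1}=\operatorname{prox}_{\eta g}(x^n-\eta\nabla f(x^n))$. In 2000, Tseng [12] added a second forward step. In 2016, Davis and Yin [7] proved that the objective error and the displacement $\|x^{n+1}-x^n\|$ of the forward-backward iteration are $o(1/n)$. For general averaged operators they obtained the sharp displacement rate $o(n^{-1/2})$.

In 2025, Cholamjiak, Cholamjiak and Kankam [6] combined inertia, a forward-backward step, a Tseng step and a projection (Algorithm 2.1 below). Their Theorem 2.2 gives weak convergence when $\Omega\cap\operatorname{argmin}F\ne\emptyset$ and the inertial parameters are summable. Nonsummable inertia was treated by Alvarez and Attouch [1] for the proximal point method. Maulén, Fierro and Peypouquet [9] allow nondecreasing inertia for families of quasi-nonexpansive operators, and in that generality bound the smallest squared residual among the first $n$ iterates by $O(1/n)$.

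These results give no rate for the last iterate of Algorithm 2.1. The projection can increase $F$, and Tseng's map need not be nonexpansive. Moreover, the substeps can nearly cancel, so a small displacement does not imply small substeps.

The last difficulty already occurs for cyclic projections onto three or more sets. For subspaces, the displacement is $o(1/n)$, see Badea and Seifert [3], and Reich and Zalas [10] proved that the squared distances to the sets are $o(1/n)$. For general intersecting convex sets, the best bounds known to us for both quantities are of order $n^{-1/2}$; see [7] and Evron et al. [8].

Our contributions are as follows.

- Under the hypotheses of [6], with summability of the inertia weakened to a bound on its upper limit, we prove a polynomial last-iterate rate.
- If also $\nabla^2f$ is Lipschitz on bounded sets and the parameters vary slowly, we obtain the rate $o(1/n)$. This covers least-squares and logistic losses with admissible constant steps and summable inertia.
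- We show that $o(1/n)$ cannot be improved, and that neither the Hessian condition nor the slow variation of the steps can be dropped. These statements concern Algorithm 2.1, not other methods such as the accelerated scheme of [5].
- We extend the two rates above for subspaces to any finite family of closed convex sets with a common point.

Section 2 contains the main theorem and its sharpness. Section 3 treats compositions of proximal maps, and Section 4 concludes.

## 2. Main theorem

Throughout this section, $f$, $g$ and $\Omega$ are as in (1.1), the set $S=\Omega\cap\operatorname{argmin}F$ is nonempty, and $F_*=\min F$.

**Algorithm 2.1** (IPFBF, [6]).

**Initialization:** Choose $x^0,x^1\in H$, $\theta_n\ge0$, $\eta_n\in(0,2/L)$ and $\alpha_n\in(0,1/L)$. For $n\ge1$, perform the following steps.

**Step 1.** $y^n=x^n+\theta_n(x^n-x^{n-1})$.

**Step 2.** $z^n=\operatorname{prox}_{\eta_ng}(y^n-\eta_n\nabla f(y^n))$ and $w^n=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n))$.

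**Step 3.** $q^n=w^n+\alpha_n(\nabla f(z^n)-\nabla f(w^n))$ and $x^{n+1}=P_\Omega(q^n)$.

The point $x^{n+1}$ may lie outside $\operatorname{dom}g$, and $w^n$ may lie outside $\Omega$. We therefore measure the error by
$$R_n=F(w^n)-F_*+\|w^n-x^{n+1}\|^2,$$
which bounds both $F(w^n)-F_*$ and $\operatorname{dist}(w^n,\Omega)^2$.

**Theorem 2.2.** *Let $(x^n)$ be generated by Algorithm 2.1, and let $\bar\eta,\bar\alpha,\bar\theta$ be the upper limits of $\eta_n,\alpha_n,\theta_n$. Assume that*
$$0<\liminf\eta_n\le\bar\eta<\frac2L,\qquad0<\liminf\alpha_n\le\bar\alpha<\frac1L, \tag{2.1}$$
$$\bar\theta<1,\qquad\frac{\bar\theta(1+\bar\theta)}{(1-\bar\theta)^2}<\nu_0:=\Big(\frac2{2-\bar\eta L}+\frac2{1-\bar\alpha L}\Big)^{-1}. \tag{2.2}$$
*Then the following hold.*

1. *$(x^n)$ converges weakly to a point of $S$.*
2. *$R_n=o(n^{-\beta})$ for some $\beta>0$ that depends only on $\bar\theta$ and the upper and lower limits of $L\eta_n$ and $L\alpha_n$.*
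3. *Suppose also that*

   (a) *$f$ is twice differentiable and $\nabla^2f$ is Lipschitz on bounded sets;*

   (b) *$|\eta_n-\eta_{n-1}|+|\alpha_n-\alpha_{n-1}|=O(n^{-3/2})$;*

   (c) *$\sum_n|\theta_n-\theta_{n-1}|<\infty$.*

   *Then $R_n=o(1/n)$ and $\|x^{n+1}-x^n\|=o(1/n)$.*

Condition (2.1) is the step size condition of [6]. Every summable $(\theta_n)$ satisfies (2.2) and (c).

*Proof.* Dividing $f,g$ by $L$ and multiplying the steps by $L$, we may assume $L=1$. Fix $\bar x\in S$ and replace $f$ and $g$ by
$$f-f(\bar x)-\langle\nabla f(\bar x),\cdot-\bar x\rangle\quad\text{and}\quad g-g(\bar x)+\langle\nabla f(\bar x),\cdot-\bar x\rangle.$$
The iterates do not change. Since $-\nabla f(\bar x)\in\partial g(\bar x)$, we now have $f,g\ge0$ and $F_*=0$.

Choose $\nu\in(0,\nu_0)$ and $\theta\in(\bar\theta,1)$ with $\theta(1+\theta)\le\nu(1-\theta)^2$. Then $\theta\le\nu<1/3$. All indices below are taken sufficiently large, so in particular $\theta_n\le\theta$. The letters $c,C$ denote positive constants that may change from line to line. In (I)–(IV) they depend only on the limits listed in part 2.

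Put $v^n=x^n-x^{n-1}$ and
$$a_1^n=\nabla f(y^n),\qquad a_2^n=\frac{y^n-z^n}{\eta_n}-a_1^n\in\partial g(z^n),$$
$$a_3^n=\frac{z^n-q^n}{\alpha_n}\in\partial F(w^n),\qquad a_4^n=q^n-x^{n+1}\in N_\Omega(x^{n+1}).$$
We collect the substeps in the vector
$$A^n=(a_1^n,\ y^n-z^n,\ z^n-w^n,\ w^n-q^n,\ q^n-x^{n+1})\in H^5,$$
and set
$$\varepsilon_n=f(y^n)+g(z^n)+F(w^n)+\|A^n\|^2,\qquad e_n=\varepsilon_n+\|v^{n+1}\|^2.$$
Then $\|a_i^n\|\le C\|A^n\|$ and $R_n\le Ce_n$. From $v^{n+1}=\theta_nv^n-(y^n-x^{n+1})$ we get $\|v^{n+1}\|^2\le\frac12\|v^n\|^2+8\varepsilon_n$. Hence
$$\sum_{n=k}^Me_n\le\|v^k\|^2+17\sum_{n=k}^M\varepsilon_n. \tag{2.3}$$

**(I) An estimate for inertial sequences.** Let $\xi^n\in H$ and $\zeta^n=\xi^n+\theta_n(\xi^n-\xi^{n-1})$. Suppose that $p_n,r_n\ge0$ and
$$\|\xi^{n+1}\|^2+\nu\|\xi^{n+1}-\zeta^n\|^2+p_n\le\|\zeta^n\|^2+r_n\qquad(k\le n\le M). \tag{2.4}$$
With $h_n=\|\xi^n\|^2$ and $s_n=\|\xi^n-\xi^{n-1}\|^2$, we claim that
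$$h_{M+1}+\sum_{n=k}^Mp_n\le h_k+|h_k-h_{k-1}|+s_k+2\sum_{n=k}^Mr_n. \tag{2.5}$$
The argument follows [1, 9], with weights of the kind used in [2]. We have
$$\|\zeta^n\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)s_n,$$
$$\|\xi^{n+1}-\zeta^n\|^2\ge(1-\theta_n)s_{n+1}-\theta_n(1-\theta_n)s_n.$$
Let $\mu=1+\theta+\nu(1-\theta)\le2$. Then (2.4) gives
$$(h_{n+1}-h_n)-\theta_n(h_n-h_{n-1})+\nu(1-\theta)s_{n+1}+p_n\le\mu\theta_ns_n+r_n.$$
Define $t_M=1$ and $t_n=1+\theta_{n+1}t_{n+1}$ for $k\le n<M$. Then $1\le t_n\le1/(1-\theta)\le3/2$, so $\theta_{n+1}t_{n+1}=t_n-1\le\theta t_n$.

Multiply the last displayed inequality by $t_n$ and sum. The terms in $h$ add up to $h_{M+1}-h_k-t_k\theta_k(h_k-h_{k-1})$. Since $\mu\theta\le\nu(1-\theta)$, every $s_n$ with $n>k$ on the right is absorbed on the left. As $t_k\theta_k\le1/2$, we obtain (2.5).

**(II) An estimate for one iteration.** For $A=(a,b_1,b_2,b_3,b_4)\in H^5$, define
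$$Q_n(A)=\|b_1-\eta_na\|^2+\eta_n(2-\eta_n)\|a\|^2+\|b_2\|^2-\|b_3\|^2+\|b_4\|^2.$$
For arbitrary $a,y,z,w,q,x\in H$ and $A=(a,y-z,z-w,w-q,q-x)$, expanding the squares gives
$$\begin{aligned}\|y\|^2-\|x\|^2={}&Q_n(A)+2\eta_n\langle a,y-a\rangle+2\langle y-z-\eta_na,z\rangle\\&+2\langle z-q,w\rangle+2\langle q-x,x\rangle.\end{aligned} \tag{2.6}$$

If $\|b_3\|\le\alpha_n\|b_2\|$, then
$$\|b_2\|^2-\|b_3\|^2\ge(1-\alpha_n^2)\|b_2\|^2\ge\frac{1-\alpha_n}{1+\alpha_n}\|b_2+b_3\|^2.$$
In this case $Q_n(A)\ge c\|A\|^2$, and the Cauchy–Schwarz inequality gives
$$\Big\|\sum_ib_i\Big\|^2\le\Big(1+\frac{\eta_n}{2-\eta_n}+\frac{1+\alpha_n}{1-\alpha_n}+1\Big)Q_n(A).$$
The factor on the right has upper limit at most $1/\nu_0<1/\nu$. Thus $Q_n(A)\ge\nu\|\sum_ib_i\|^2+c\|A\|^2$. Moving $b_3$ by at most $r$ changes these quadratic forms by at most $C(r\|A\|+r^2)$. By Young's inequality, for $r\ge0$,
$$\|b_3\|\le\alpha_n\|b_2\|+r\quad\Longrightarrow\quad Q_n(A)\ge\nu\Big\|\sum_ib_i\Big\|^2+c\|A\|^2-Cr^2. \tag{2.7}$$
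The vector $A^n$ satisfies the premise with $r=0$.

Now let $u\in\Omega$, $p\in\operatorname{dom}g$ and $\tau\in(0,1)$. By (1.2), Young's inequality and $\|\nabla f\|^2\le2f$,
$$\begin{aligned}\langle a_1^n,y^n-u\rangle&\ge f(y^n)-f(u)+\tfrac12\|a_1^n-\nabla f(u)\|^2\\&\ge\tau f(y^n)+(1-\tau)\|a_1^n\|^2-f(u)/\tau.\end{aligned}$$
The same facts give $f(u)\le2f(p)+\|u-p\|^2$. The subgradient inequalities give
$$\langle a_2^n,z^n-u\rangle\ge g(z^n)-g(p)-C\|A^n\|\|p-u\|,$$
$$\langle a_3^n,w^n-u\rangle\ge F(w^n)-F(p)-C\|A^n\|\|p-u\|,$$
and $\langle a_4^n,x^{n+1}-u\rangle\ge0$. Apply (2.6) with $a=a_1^n$ and the five points of iteration $n$ translated by $-u$. Using (2.7), a small fixed $\tau$ and Young's inequality, we obtain
$$\|x^{n+1}-u\|^2+\nu\|x^{n+1}-y^n\|^2+c\varepsilon_n\le\|y^n-u\|^2+C\big(F(p)+\|p-u\|^2\big). \tag{2.8}$$

**(III) Proof of part 1.** Take $u=p=x_*\in S$ in (2.8). Then (2.4) holds for $\xi^n=x^n-x_*$ with $p_n=c\varepsilon_n$ and $r_n=0$. By (2.5) and (2.3), $(x^n)$ is bounded and $\sum e_n<\infty$. We write
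$$T_k=\sum_{n\ge k}e_n,\qquad\text{so that }T_k\to0.$$
In particular $v^n\to0$, so (2.5) gives $\limsup h_n\le\liminf h_n$. Thus $\|x^n-x_*\|$ converges for every $x_*\in S$.

Since $x^{n+1}\in\Omega$, $w^n-x^{n+1}\to0$ and $F(w^n)\to0$, every weak cluster point of $(x^n)$ lies in $S$. These two properties imply weak convergence to a point of $S$, by Opial's lemma [4, Lemma 2.47].

**(IV) Proof of part 2.** We compare with an earlier iterate, an idea used for subgradient methods in [11]. Take $u=x^{k+1}$ and $p=w^k$ in (2.8). Its last term is then at most $Ce_k$. Apply (2.5) to $\xi^n=x^n-x^{k+1}$ from the index $k+1$ on, noting that $h_{k+1}=0$ and $h_k=s_{k+1}\le e_k$. With (2.3), this gives a constant $K\ge1$ such that
$$\sum_{n=k}^Me_n\le K(M-k+1)e_k\qquad(M\ge k).$$
Equivalently,
$$\sum_{n=k+1}^Me_n\le\Big(1-\frac1{K(M-k+1)}\Big)\sum_{n=k}^Me_n.$$
Iterating from $k=N:=\lceil M/2\rceil$ to $M-1$, we find
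$$e_M\le T_N\prod_{j=2}^{M-N+1}\Big(1-\frac1{Kj}\Big)\le CT_NM^{-1/K}.$$
This proves part 2 with $\beta=1/K$.

**(V) The displacement controls the variation of the substeps.** From now on assume (a)–(c). Write $\Delta$ for the backward difference, so that $\Delta A^n=A^n-A^{n-1}$, and let $\rho_n=|\Delta\eta_n|+|\Delta\alpha_n|$. By the definition of $A^n$,
$$\Delta y^n,\ \Delta z^n,\ \Delta w^n\ \text{ lie within }2\|\Delta A^n\|\text{ of }v^{n+1}. \tag{2.9}$$

Apply (2.6) to $\Delta a_1^n,\Delta y^n,\Delta z^n,\Delta w^n,\Delta q^n,v^{n+1}$. Observe that
$$\Delta(y^n-z^n)-\eta_n\Delta a_1^n=\eta_n\Delta a_2^n+(\Delta\eta_n)(a_1^{n-1}+a_2^{n-1}),$$
$$\Delta(z^n-q^n)=\alpha_n\Delta a_3^n+(\Delta\alpha_n)a_3^{n-1}.$$
Cocoercivity of $\nabla f$ and monotonicity of $\partial g$, $\partial F$ and $N_\Omega$ therefore give
$$\|v^{n+1}\|^2+Q_n(\Delta A^n)\le\|\Delta y^n\|^2+C\rho_n\sqrt{e_{n-1}}\,\big(\|v^{n+1}\|+\|\Delta A^n\|\big). \tag{2.10}$$

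Next, $q^n-w^n=\alpha_nH_n(z^n-w^n)$, where
$$H_n=\int_0^1\nabla^2f(w^n+t(z^n-w^n))\,dt,\qquad\|H_n\|\le1.$$
The iterates are bounded, so (a) and (2.9) give $\|\Delta H_n\|\le C(\|v^{n+1}\|+\|\Delta A^n\|)$. Hence $\Delta A^n$ satisfies the premise of (2.7) with
$$r=C\sqrt{e_{n-1}}\,\big(\rho_n+\|v^{n+1}\|+\|\Delta A^n\|\big).$$
Insert (2.7) in (2.10). Since $e_{n-1}\to0$, the terms containing $\|\Delta A^n\|$ on the right can be absorbed, using Young's inequality for the linear one. Also
$$\Delta y^n=\zeta^n+(\Delta\theta_n)v^{n-1},\qquad\text{where }\zeta^n=v^n+\theta_n(v^n-v^{n-1}).$$
With $V_k=\sup_{n\ge k-1}\|v^n\|<\infty$, we obtain for $n\ge k$
$$\|v^{n+1}\|^2+\nu\|v^{n+1}-\zeta^n\|^2+c\|\Delta A^n\|^2\le\|\zeta^n\|^2+r_n,$$
where
$$r_n=C\big[(|\Delta\theta_n|+e_{n-1})V_k^2+\rho_n\sqrt{e_{n-1}}\,V_k+\rho_n^2e_{n-1}\big].$$

By (b), $\sum_{n\ge k}\rho_n^2=O(k^{-2})$. Together with (c) and the Cauchy–Schwarz inequality, this gives
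$$\sum_{n\ge k}r_n\le o(1)V_k^2+Ck^{-1}\sqrt{T_{k-1}}\,V_k+Ck^{-2}T_{k-1}\qquad(k\to\infty).$$
Apply (2.5) with $\xi^n=v^n$, take the supremum over $M$, and absorb the terms in $V_k$. For large $k$,
$$U_k:=V_k^2+\sum_{n\ge k}\|\Delta A^n\|^2\le C\big(\|v^k\|^2+\|v^{k-1}\|^2+k^{-2}T_{k-1}\big). \tag{2.11}$$

**(VI) The variation of the substeps controls the failure of descent.** Let $\varphi_n=\eta_n(f(y^n)+g(z^n))+\alpha_nF(w^n)$. Since $x^n\in\Omega$, we have $\langle a_4^n,v^{n+1}\rangle\ge0$. By convexity and (2.9),
$$\begin{aligned}\Delta\varphi_n&\le\eta_n\langle a_1^n,\Delta y^n\rangle+\eta_n\langle a_2^n,\Delta z^n\rangle+\alpha_n\langle a_3^n,\Delta w^n\rangle+\langle a_4^n,v^{n+1}\rangle+\rho_ne_{n-1}\\&\le\langle y^n-x^{n+1},v^{n+1}\rangle+C\|A^n\|\|\Delta A^n\|+\rho_ne_{n-1}.\end{aligned}$$
Here
$$\langle y^n-x^{n+1},v^{n+1}\rangle=\langle\theta_nv^n-v^{n+1},v^{n+1}\rangle\le\tfrac14\|v^n\|^2-\tfrac34\|v^{n+1}\|^2.$$
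Moreover, $\|A^n\|^2-\|A^{n-1}\|^2\le2\|A^n\|\|\Delta A^n\|$. Thus the energy $E_n=\varphi_n+\|A^n\|^2+\frac14\|v^{n+1}\|^2$ satisfies $ce_n\le E_n\le Ce_n$ and
$$E_n-E_{n-1}+\tfrac12\|v^{n+1}\|^2\le C\sqrt{e_n}\,\|\Delta A^n\|+\rho_ne_{n-1}. \tag{2.12}$$

**(VII) Proof of part 3.** Choose $k\in[N,2N-1]$ with $e_k\le T_N/N$, and sum (2.12) from $k+1$ on. The Cauchy–Schwarz inequality gives
$$\sup_{n\ge2N}e_n+\sum_{n>2N}\|v^n\|^2\le C\Big(\frac{T_N}N+\sqrt{T_NU_N}\Big). \tag{2.13}$$
For some $k\in\{2N+2,2N+4,\dots,4N\}$, the quantity $\|v^k\|^2+\|v^{k-1}\|^2$ is at most $1/N$ times the sum in (2.13). Use this $k$ in (2.11). Since $(U_k)$ is nonincreasing,
$$(4N)^2U_{4N}\le C\Big(T_N+\sqrt{T_N\,N^2U_N}\Big)\le\tfrac12N^2U_N+C'T_N.$$
As $T_N\to0$, it follows that $N^2U_N\to0$ along $N=4^jN_0$. By monotonicity, $U_N=o(N^{-2})$ along all integers. Thus $\|v^n\|=o(1/n)$, and (2.13) gives $e_n=o(1/n)$. □

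The next theorem shows that part 3 is sharp and that the exponent in part 2 must depend on the parameters.

**Theorem 2.3.** *In each statement below, the problem is posed on a separable Hilbert space, $S\neq\emptyset$, $\theta_n=0$, and (2.1) holds.*

1. *For every positive sequence $\gamma_n\to0$, there is a problem with $f=0$ and constant steps for which neither $F(w^n)-F_*$ nor $\|x^{n+1}-x^n\|$ is $O(\gamma_n/n)$.*
2. *For every $\beta>0$, there is a problem with $f=0$ and steps $\eta_n=\alpha_n$ taking two values for which $\limsup n^\beta(F(w^n)-F_*)=\infty$.*
3. *For every $\beta>0$, there is a problem with constant steps for which $\limsup n^\beta(F(w^n)-F_*)=\infty$.*

*Proof.* **Part 1.** We use a standard diagonal example. Choose increasing integers $n_j$ with $\gamma_{n_j}\le8^{-j}$. Take $H=\Omega=\ell^2$, $g(x)=\sum_jx_j^2/n_j$, $L=1$, $\eta_n=\alpha_n=1/2$ and $x^1=(2^{-j})_j$. Then
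$$w_j^n=x_j^{n+1}=2^{-j}(1+1/n_j)^{-2n}.$$
At $n=n_j$ we have $nF(w^n)\ge e^{-4}4^{-j}$ and $n\|x^{n+1}-x^n\|\ge e^{-2}2^{-j}$, which proves the claim.

**A reduction for parts 2 and 3.** It suffices to construct finite-dimensional problems $(f_i,g_i,\Omega_i)$, with a common $L$ and common step sequences, that have the following properties. The functions $f_i,g_i$ are nonnegative and vanish at a point $x_{*,i}\in\Omega_i\setminus\{0\}$, and the iteration started at $0$ satisfies
$$N_i^\beta(f_i+g_i)(w^{N_i})\ge8^i\|x_{*,i}\|^2\qquad\text{for some }N_i\to\infty. \tag{2.14}$$

Indeed, replacing $(f,g,\Omega)$ by $(s^2f(\cdot/s),s^2g(\cdot/s),s\Omega)$ multiplies all iterates by $s$ and preserves $L$. So we may assume $\|x_{*,i}\|=2^{-i}$. On the Hilbert direct sum, take $f=\sum f_i$, $g=\sum g_i$ and the product constraint. These satisfy the standing assumptions, with $(x_{*,i})_i\in S$ and $F_*=0$. The algorithm acts blockwise, so $N_i^\beta F(w^{N_i})\ge2^i$.

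The notation in each of the two constructions below is local to it.

**Part 2.** Fix an integer $\rho\ge4$ with $\rho^\beta>2^{16}$. Let $\Lambda=(16\rho)^2$, $f=0$ and $L=1/(2\Lambda)$. For even $J$, take $H=\mathbb R^J\times\mathbb R$ and $\Omega=\mathbb R^J\times\{0\}$.

For $1\le j\le J$, let $(\lambda_j,c_j)=(\Lambda,5)$ if $j$ is odd and $(\lambda_j,c_j)=(1,9)$ if $j$ is even. Put
$$m_j=\rho^{2\lfloor j/2\rfloor},\quad b_j=\sqrt{m_j/\lambda_j},\quad D_j=256^{J-j}\sqrt{2\Lambda m_J},\quad p_j=\mathbf e_j-\tfrac1{16}\mathbf e_{j-1},$$
where $(\mathbf e_j)$ is the standard basis and $\mathbf e_0=0$. Consider the polygonal path with vertices $X_1=0$ and $X_{j+1}=X_j-D_jp_j$, and call $[X_j,X_{j+1}]$ segment $j$. Define
$$G_j(x)=c_j+\frac{\langle p_j,x-X_j\rangle}{D_j},\qquad\ell_j(x,t)=m_jG_j(x)-b_jt,\qquad g=\max\{0,\ell_1,\dots,\ell_J\}.$$

The function $G_j$ increases by $16$ on segment $j-1$, decreases by $\|p_j\|^2\in[1,2]$ on segment $j$, increases by $2^{-12}$ on segment $j+1$, and is constant on the other segments. Hence:

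- $G_j\le c_j$ on the whole path;
- $G_j\ge c_j-2$ on segment $j$;
- $G_j<0$ on segments $1,\dots,j-2$ and on the first quarter of segment $j-1$.

We claim that $g(x,t)=\ell_j(x,t)$ when $x$ lies on segment $j$ and $\lambda_jb_j\le t\le2\lambda_jb_j$. At such points $\ell_j\ge(c_j-4)m_j\ge m_j$. If $i\ge j+2$, then $\ell_i<0$. If $m_i<m_j$, then $\ell_i\le9m_j/\rho^2\le m_j$. For even $j$, only $i=j+1$ remains, and $\ell_i\le5m_j\le\ell_j$. For odd $j$, only $i=j\pm1$ remain, and $t\ge16\rho\sqrt{m_j}\ge16\sqrt{m_i}$ gives $\ell_i\le9m_i-16m_i<0$. This proves the claim. On the first quarter of segment 1, we even have $g=\ell_1$ for all $0\le t\le2\Lambda b_1$.

Use $\eta_n=\alpha_n=\lambda_j$ on segment $j$. By the claim and the optimality condition of the proximal map, each of the two proximal steps subtracts $\lambda_j\nabla\ell_j$. The projection then resets $t$ to zero. The segment is traversed exactly when the $\eta_n$ used on it add up to $D_j^2/(2m_j)$, which is an integer multiple of $\Lambda$. The iterates therefore follow the whole path. The last iteration $N$ on it satisfies
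$$N\ge\frac{D_1^2}{2\Lambda}\ge\rho^J,\qquad g(w^N)\ge m_J.$$

The point $x_*=(-5D_1\sum_j16^{1-j}\mathbf e_j,\,0)\in\Omega$ satisfies $g(x_*)=0$ and $\|x_*\|^2\le26D_1^2$. Thus
$$\frac{N^\beta g(w^N)}{\|x_*\|^2}\ge\frac{(\rho^\beta2^{-16})^J}{52\Lambda}\to\infty\qquad(J\to\infty).$$

On the first quarter of segment 1, both step values $1$ and $\Lambda$ are allowed. So, for large $J$, the step sequence may begin with any prescribed finite word in $\{1,\Lambda\}$ whose sum is a multiple of $\Lambda$. The resulting word of length $N$ again has such a sum. By induction we obtain one step sequence and problems satisfying (2.14).

**Part 3.** We build a chain of blocks, each of which sets off a much faster one. Put $\delta=10^{-3}$. Below, $O(\cdot)$ has absolute constants, and $\kappa\le\delta/10$ is a sufficiently small absolute constant with $1/\kappa\in\mathbb N$. Choose an integer $Q\ge1/\kappa$ with $\kappa Q^\beta>1$. For $J\ge1$, set
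$$\varepsilon=\kappa Q^{-2},\qquad\eta_n=\varepsilon,\qquad\alpha_n=1-\varepsilon,\qquad k_j=\varepsilon^{-2}Q^{J-j}\quad(-1\le j\le J).$$
Equip $\mathbb R^J\times\mathbb R^J$ with the norm $\|(\xi,s)\|^2=\sum_{j=1}^J\kappa^j(\xi_j^2+s_j^2/k_j)$, and let $\Omega=\{s=0\}$. With the constants $\xi_0=\xi_{-1}=4$, define
$$B_j=20(\xi_{j-1}-3)-\xi_j,\qquad W_j=6(\xi_{j-2}-2)-3\xi_j,\qquad G_j=\min\{B_j,B_j-W_j\},$$
$$g=\sum_{j=1}^J\frac{\kappa^j}{k_j}(B_j-s_j)_+,\qquad f=\frac12\sum_{j=1}^J\frac{\kappa^j}{k_j}(W_j-s_j)_+^2.$$
The linear part of the map $(\xi,s)\mapsto\big(\sqrt{\kappa^j/k_j}\,(W_j-s_j)\big)_j$ into Euclidean space has squared norm at most $1+81\varepsilon^2$. So we may take $L=1+\varepsilon$, and (2.1) holds. Both functions vanish at $x_*=((20^j)_j,0)$, and $\|x_*\|\le1$.

*One iteration.* In this norm, subtracting $c\,(\kappa^j/k_j)\nabla(B_j-s_j)$ changes $(s_j,\xi_j,\xi_{j-1})$ by $c\,(1,\,1/k_j,\,-20\kappa/k_j)$. Subtracting $c\,(\kappa^j/k_j)\nabla(W_j-s_j)$ changes $(s_j,\xi_j,\xi_{j-2})$ by $c\,(1,\,3/k_j,\,-6\kappa^2/k_j)$. Changes to the constants $\xi_0,\xi_{-1}$ are omitted.

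Start an iteration at $y=(\xi,0)$ with all $|\xi_j|\le5$. Let $\sigma_j',\sigma_j\in[0,1]$ be the coefficients of the $j$th term in the subgradients of $g$ selected at $z$ and $w$. The $\xi$-coordinates of $z$ and $w$ are $\xi_j+O(\varepsilon^2)$. Their $s$-coordinates are nonnegative, with
$$s_j(z)=O(\varepsilon),\qquad s_j(w)=(W_j)_++\sigma_j+O(\varepsilon).$$
Here and below, $B_j,W_j,G_j$ without an argument are evaluated at $y$. Consequently,
$$(W_j-s_j)_+(w)=O(\varepsilon),\qquad(B_j-s_j)(w)=G_j-\sigma_j+O(\varepsilon).$$
It follows that
$$\sigma_j>0\ \Rightarrow\ G_j\ge-\delta,\qquad\quad G_j\ge\tfrac32\ \Rightarrow\ \sigma_j=1\ \text{ and }\ g(w)\ge\frac{\kappa^j}{4k_j}. \tag{2.15}$$
Put $\omega_j=\varepsilon(W_j)_++(1-\varepsilon)(W_j-s_j)_+(w)$, so that $\omega_j=O(\varepsilon)$. If $B_j\le-1$, then $\sigma_j=\sigma_j'=0$. If $W_j\le-1$, then $\omega_j=0$.

*The trajectory.* Start at $x^1=0$. Let $u_j^n$ and $r_j^n$ be the sums, over iterations $1,\dots,n-1$, of $(\varepsilon\sigma_j'+(1-\varepsilon)\sigma_j)/k_j$ and $\omega_j/k_j$, respectively. Set them to zero for $j>J$. The gradient $\nabla f(z)$ cancels in Step 3, so
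$$\xi_j^n=u_j^n-20\kappa u_{j+1}^n+3r_j^n-6\kappa^2r_{j+2}^n\qquad(1\le j\le J). \tag{2.16}$$
Each $u_j$ is nondecreasing. It grows by at most $1/k_j$ per iteration, and by at least $1/(2k_j)$ when $\sigma_j=1$.

Put $u_0=u_{-1}=4$ and $\tau_j=\inf\{n\ge1:u_j^n\ge1\}$. We prove by induction that, for $n\le\tau_J$ and $-1\le j\le J$,
$$|\xi_j^n-u_j^n|\le\delta,\qquad u_j^n\le4+\delta,\qquad n\le\tau_j+10k_j. \tag{2.17}$$
This is clear for $n=1$. Suppose it holds up to time $n$. We record three consequences for $1\le j\le J$ and iterations up to $n$.

(i) Before $\tau_{j-1}$ we have $B_j\le-1$, and before $\tau_{j-2}$ we have $W_j\le-1$. By the time bound in (2.17), both $r_j^{n+1}$ and the contribution of the $\sigma_j'$ to $u_j^{n+1}$ are $O(\varepsilon Q^2)=O(\kappa)$.

(ii) From time $\tau_j$ on, $G_j\ge3/2$. To see this, note that by (i) there is a first iteration $l$ with $\sigma_j>0$, and that $\tau_{j-1}\le l<\tau_j$ and $u_j^l\le\delta$. By (2.15), $B_j\ge-\delta$ and $B_j-W_j\ge-\delta$ at time $l$. The first inequality gives $u_{j-1}^l\ge3-2\delta$. The same argument for $j-1$ gives $u_{j-2}^l\ge3-2\delta$, which is trivial if $j=1$. Hence $W_j\ge6-24\delta$ and $B_j\ge6-25\delta$ at time $l$.

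Between $l$ and any time in $[\tau_j,n]$, the value $u_{j-1}$ does not decrease, $u_{j-2}$ grows by at most $10/Q\le\delta$, and $u_j$ grows by an amount in $[1-\delta,4+\delta]$. Since
$$B_j-W_j=20\xi_{j-1}-6\xi_{j-2}+2\xi_j-48,$$
both $B_j$ and $B_j-W_j$ are then at least $2-70\delta>3/2$.

(iii) If $u_{j-1}\ge4$ and $u_j<1$, then $B_j\ge18$ and $W_j\le13$. So again $G_j\ge3/2$.

Now let $n<\tau_J$. The first bound in (2.17) at time $n+1$ follows from (i) and (2.16). Let $\tau_j'$ and $\pi_j$ be the first times at which $u_j\ge1$ and $u_j\ge4$, each truncated at $n+1$. By (ii), (iii) and (2.15),
$$\pi_j-\tau_j'\le6k_j,\qquad\tau_{j+1}'-\pi_j\le2k_{j+1}\qquad(0\le j<J).$$
Since $\tau_J'=n+1$, summation gives $n+1-\pi_j\le8\sum_{i>j}k_i\le9k_{j+1}$. Therefore
$$n+1-\tau_j'\le10k_j,\qquad u_j^{n+1}\le4+\frac{1+9k_{j+1}}{k_j}\le4+\delta.$$
The case $j=-1$ follows from $j=0$, and the case $j=J$ follows from $n<\tau_J$. This completes the induction.

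By (2.17) with $j=0$, the time $N=\tau_J$ is finite. By (ii), $N\ge\tau_1\ge k_1$, and (ii) with (2.15) gives $g(w^N)\ge\varepsilon^2\kappa^J/4$. Hence
$$N^\beta F(w^N)\ge\tfrac14\varepsilon^2Q^{-\beta}(\kappa Q^\beta)^J\to\infty\qquad(J\to\infty).$$
The steps and $L$ do not depend on $J$, so (2.14) follows. □

## 3. Application to cyclic projections

The argument in (V)–(VII) does not depend on the number of substeps. Without inertia and without Tseng's correction, it gives explicit constants, and the functions need not have a common minimizer.

**Theorem 3.1.** *Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous on $H$, and suppose that $T=\operatorname{prox}_{f_m}\circ\dots\circ\operatorname{prox}_{f_1}$ has a fixed point. Let $x^n=T^nx^0$ and $D=\operatorname{dist}(x^0,\operatorname{Fix}T)$.*

1. *For $n\ge1$,*
$$\|x^n-x^{n-1}\|\le\frac{(m+1)D}n,$$
*and the left side is $o(1/n)$.*
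2. *If the $f_i$ are the indicator functions of closed convex sets $C_i$ with a common point, then*
$$\max_i\operatorname{dist}(x^n,C_i)^2\le\frac{m(4m+6)D^2}n,$$
*and the left side is $o(1/n)$.*

*Proof.* Let $u_0$ be the fixed point nearest to $x^0$, and put $u_i=\operatorname{prox}_{f_i}(u_{i-1})$, so that $u_m=u_0$. The functions
$$\tilde f_i(x)=f_i(u_i+x)-f_i(u_i)-\langle u_{i-1}-u_i,x\rangle$$
are nonnegative, vanish at $0$, and satisfy $\operatorname{prox}_{f_i}(u_{i-1}+x)=u_i+\operatorname{prox}_{\tilde f_i}(x)$. We may therefore assume $f_i\ge0=f_i(0)$ and $\|x^0\|=D$. In part 2 we have $\operatorname{Fix}T=\bigcap_iC_i$, so this reduction is a common translation of the sets.

Let $z_0^n=x^{n-1}$, $z_i^n=\operatorname{prox}_{f_i}(z_{i-1}^n)$ and $a_i^n=z_{i-1}^n-z_i^n\in\partial f_i(z_i^n)$. Put
$$A^n=(a_i^n)_i,\qquad v^n=x^n-x^{n-1}=-\sum_ia_i^n,\qquad e_n=2\sum_if_i(z_i^n)+\|A^n\|^2.$$
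The subgradient inequalities at $0$ give $e_n\le\|x^{n-1}\|^2-\|x^n\|^2$, so $\sum_ne_n\le D^2$. Firm nonexpansiveness of the proximal maps gives
$$\|A^{n+1}-A^n\|^2\le\|v^n\|^2-\|v^{n+1}\|^2. \tag{3.1}$$
By convexity of the $f_i$ and of the squared norm,
$$e_{n+1}-e_n\le2\sum_i\langle a_i^{n+1},z_{i-1}^{n+1}-z_{i-1}^n\rangle.$$
Since $z_{i-1}^{n+1}-z_{i-1}^n=v^{n+1}+\sum_{l\ge i}(a_l^{n+1}-a_l^n)$, it follows that
$$e_{n+1}-e_n\le-2\|v^{n+1}\|^2+2m\|A^{n+1}\|\|A^{n+1}-A^n\|.$$
Multiply by $n$ and use Young's inequality and (3.1):
$$n(e_{n+1}-e_n)+2n\|v^{n+1}\|^2\le m^2e_{n+1}+n^2\big(\|v^n\|^2-\|v^{n+1}\|^2\big).$$
Add the inequality $e_{n+1}+\|v^{n+1}\|^2\le(m+1)e_{n+1}$, which also holds for $n=0$, and sum. We obtain
$$ne_n+n^2\|v^n\|^2\le(m^2+m+1)\sum_{j=1}^ne_j. \tag{3.2}$$
This proves the bound in part 1. Applying (3.2) to the orbit restarted at $x^{\lfloor n/2\rfloor}$ gives $\|v^n\|=o(1/n)$ and $e_n=o(1/n)$.

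For part 2, $z_i^n\in C_i$ gives
$$\operatorname{dist}(x^n,C_i)^2\le m\|A^n\|^2\le me_n=o(1/n).$$
Choose $k\in[n/2,n]$ with $e_k\le2D^2/n$. By the Cauchy–Schwarz inequality, (3.1) and part 1,
$$\|A^n\|^2\le\|A^k\|^2+2\sum_{j=k}^{n-1}\|A^{j+1}\|\|A^{j+1}-A^j\|\le\frac{2D^2}n+2D\|v^k\|\le\frac{(4m+6)D^2}n.\qquad\square$$

For $0<\eta\le1/L$, the map $I-\eta\nabla f$ is itself a proximal map [4, Theorem 18.15]. Theorem 3.1 thus applies, with $m=3$, to the projected forward-backward map
$$T=P_\Omega\circ\operatorname{prox}_{\eta g}\circ(I-\eta\nabla f)$$
recalled in [6, (1.6)]. Whenever this map has a fixed point, its iterates satisfy $\|x^n-x^{n-1}\|\le4D/n$, with no assumption on second derivatives.

## 4. Conclusion

When $\Omega$ contains a minimizer of $f+g$, Algorithm 2.1 has a polynomial last-iterate rate for all step sizes allowed in [6] and all inertial parameters satisfying (2.2). Under conditions (a)–(c), the rate is $o(1/n)$, which is optimal for this algorithm. The same method gives $o(1/n)$ displacement for finite compositions of proximal maps with a fixed point.

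Neither (a) nor (b) can be omitted. We have not determined how far they can be weakened, whether (c) is needed, or the best exponent $\beta$ for given parameters.

## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] H. Attouch, A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., **28** (2018), 849–874.

[3] C. Badea, D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, **205** (2016), 133–148.

[4] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, (2017).

[5] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

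[6] P. Cholamjiak, W. Cholamjiak, K. Kankam, *An inertial projective forward-backward-forward algorithm for constrained convex minimization problems and application to cardiovascular disease prediction*, J. Math. Computer Sci., **37** (2025), 347–360.

[7] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, In: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, (2016), 115–163.

[8] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, D. Soudry, *Continual learning in linear classification on separable data*, In: Proceedings of the 40th International Conference on Machine Learning, (2023).

[9] J. J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

[10] S. Reich, R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, Numer. Algorithms, **94** (2023), 1217–1242.

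[11] O. Shamir, T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, In: Proceedings of the 30th International Conference on Machine Learning, (2013), 71–79.

[12] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.
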